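# Random Walk SGD Without Entrapment: Last-Iterate Rates and Smoothed Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) in which one model travels along a random walk over $N$ nodes, each holding a smooth convex loss. Ayache and El Rouayheb weight the walk so that the rate depends on the average gradient-Lipschitz constant $\bar L$ instead of the largest one. This amplifies the gradient noise $\sigma$ and can trap the walk. We prove that, for every ergodic walk, the last iterate has error $O(K_w\bar LR^2/T+\sigma R\sqrt{K_u/T})$ on a domain of diameter $R$. Here $K_w$ and $K_u$ measure the time the walk needs to produce an importance sample and a uniform sample. For lazy reversible walks, no algorithm can improve these coefficients uniformly in $T$ by more than a logarithm. We then construct, on every connected graph, a walk for which both coefficients are at most the relaxation time of the *unweighted* walk times $O(\ln^3N)$. A private version uses one bit about each Lipschitz constant and satisfies pure local differential privacy.

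## I. Introduction

In random walk learning, the node holding the model takes a gradient step on its own loss and forwards the model to a neighbor. No server is involved and no gradients are stored. The designer chooses only the transition probabilities and the step sizes.

Ayache and El Rouayheb [1] proposed visiting node $i$ in proportion to its gradient-Lipschitz constant $L_i$, using a Metropolis–Hastings walk $P_w$. Their main result [1, Theorem 2] bounds the error of an average of the iterates by

$$O\left(\frac{\max\{(\bar L/\inf L)\,\sigma^2,\ \bar L^2,\ 1/\ln(1/\lambda_{P_w})\}}{T^{1-q}}\right),\qquad \tfrac12<q<1. \tag{1}$$

Here $\lambda_{P_w}$ is a spectral parameter of the walk, and the hidden constant involves $N$ and a uniform gradient bound. The uniform walk $P_u$ avoids the factor $\bar L/\inf L$, but its bound has $\sup L$ in place of $\bar L$.

We ask which property of a walk determines the rate, and whether a single walk can have the advantages of both. We answer these questions for the last iterate, which is the model the algorithm returns.

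### A. Previous work

The analysis in [1] builds on Sun, Sun and Yin [2]. For bounded gradients, Duchi et al. [3] obtain the rate $\sqrt{t_{\rm mix}/T}$ for the averaged iterate, and Dorfman and Levy [4] adapt to an unknown mixing time. Fort, Juditsky and Liang [5] give recent bounds for averaged mirror descent with dependent data. Even [6] analyzes Markov chain SGD for smooth nonconvex and strongly convex losses with a common smoothness constant. He also gives a variance-reduced method that stores a gradient at each node.

Liu, Dwyer and El Rouayheb [7] observed that $P_w$ can become entrapped at important nodes. Their remedy adds random jumps, which perturb the stationary distribution and leave an error gap. Olesker-Taylor and Zanetti [8] use rooted trees to build fast chains with an approximately prescribed stationary distribution.

For independent sampling, Needell, Srebro and Ward [9] combine the benefits of uniform and importance sampling by mixing the two distributions. Last-iterate bounds in terms of the noise at the optimum, with a logarithmic loss, appear in [10], [11]. Our linearly decreasing steps and moving comparison point come from Zamani and Glineur [12]; see also [13].

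### B. Contributions

1. **A last-iterate rate for every walk (Theorem 1).** The rate is $T^{-1/2}$, and $T^{-1}$ when $\sigma=0$. It has explicit constants, no factor $\ln T$, and no gradient bound. It depends on where the large $L_i$ lie in the graph.
2. **A walk without entrapment (Theorem 2).** Its rate involves only $\bar L$, $\sigma$, $R$, $\ln N$ and the spectral gap of $P_u$. The quantities $\sup L$, $\inf L$ and $\lambda_{P_w}$ disappear, and there is no error gap.
3. **Lower bounds for all algorithms (Theorem 3).** In particular, the new walk can improve the coefficient of $1/T$ by a factor of order $N/\ln^3N$ over any algorithm run on either walk of [1].
4. **A private version (Theorem 4).** It has $\delta=0$ and retains $\bar L$ up to an additive term. The final private bound in [1] has $\delta>0$ and depends on a worst-case constant $L_{\max}$.

We know of no earlier result of the form of Theorem 1 or 2. Our algorithm is plain SGD. On a fixed graph, variance-reduced methods are faster for sufficiently long horizons, and we claim no optimality in that regime.

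### C. Organization

Section II describes the problem. Section III gives the algorithm, the walk and their analysis. Section IV treats privacy, and Section V concludes. The proofs are in the appendices.

## II. Problem Description

### A. Problem Setting

**Network Model:** The network is a connected undirected graph on $V=[N]$, $N\ge2$, with self-loops. The uniform Metropolis–Hastings walk has $P_u(i,j)=1/\max\{\deg(i),\deg(j)\}$ for neighbors $i\ne j$. We write $\lambda_2$ for its second largest eigenvalue.

**Data and Learning Objective:** We minimize $f=\frac1N\sum_if_i$ over a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $R>0$. Fix a minimizer $w^*$.

**Assumption 1.** Each $f_i$ is convex on $\mathbb R^d$ with an $L_i$-Lipschitz gradient, where $L_i>0$. Moreover, $\frac1N\sum_i\|\nabla f_i(w^*)\|^2\le\sigma^2$.

In [1], convexity and smoothness are stated on $\mathcal W$ only. The regression losses considered there satisfy them on $\mathbb R^d$. We set

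$$\bar L=\frac1N\sum_iL_i,\qquad \pi_u(i)=\frac1N,\qquad \pi_w(i)=\frac{L_i}{N\bar L}.$$

### B. Random Walks

**Assumption 2.** The transition matrix $P$ is irreducible and aperiodic, with stationary distribution $\pi$.

Let $m\ge1$ be the least integer such that $P^m(i,j)\ge\pi(j)/2$ for all $i,j$.

**Definition 1.** The *sampling time* of a distribution $\nu$ on $V$ is

$$K(\nu)=\max_i\sum_{s=0}^{m-1}\sum_jP^s(i,j)\frac{\nu(j)}{\pi(j)}.$$

Averaging over $i\sim\pi$ gives the first inequality in

$$m\le K(\nu)\le m\max_j\frac{\nu(j)}{\pi(j)}. \tag{2}$$

A walk is *lazy* if $P(i,i)\ge1/2$ for all $i$. For lazy reversible walks, Appendices B and D show that $K(\nu)$ is at most a constant times the *access time* of Lovász and Winkler [14]. This is the least expected length of a stopping rule that ends with law $\nu$, from the worst starting node.

### C. Local Differential Privacy

A randomized report of $L_i$ is $\epsilon$-locally differentially private ($\epsilon$-LDP) if changing $L_i$ changes the probability of each output by a factor of at most $e^\epsilon$. As in [1], we protect the reports used to build the walk. The model itself is sent in the clear.

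## III. Decentralized Weighted Random Walk SGD

### A. SGD on an Arbitrary Walk

> **Algorithm 1: Random Walk SGD**
>
> **Initialization:** Choose any node and any $w_1\in\mathcal W$. Make $T$ moves without updating, and call the node reached $i_1$.
>
> **For** $t=1,\dots,T-1$, set
> $$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\gamma\Big(1-\frac tT\Big)\frac{\nabla f_{i_t}(w_t)}{N\pi(i_t)}\Big)$$
> and draw $i_{t+1}\sim P(i_t,\cdot)$.
>
> **Return** $w_T$.

The algorithm makes fewer than $2T$ moves. For $P=P_u$ and $P=P_w$, it differs from Algorithms 1 and 2 of [1] only in its step sizes, the idle moves being steps of size zero.

### B. The Smoothed Walk

A Metropolis–Hastings walk receives no guidance toward an isolated important node, and it rarely leaves one. We address both problems by diffusing the constants before using them. Put

$$Q=\frac{I+P_u}2,\qquad n=\Big\lceil\frac{2\ln(2N)}{1-\lambda_2}\Big\rceil,\qquad S=\frac1{2n}\sum_{s=0}^{2n-1}Q^s.$$

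For positive weights $v$ with average $\bar v$, define

$$P_v(i,j)=\frac12\mathbf 1\{i=j\}+\frac{Q(i,j)(v_i+v_j)}{2\,(v_i+(Qv)_i)}. \tag{3}$$

This walk is lazy and reversible, uses only edges of the graph, and has $\pi(i)=(v_i+(Qv)_i)/(2N\bar v)$. The rule is a locally informed move in the spirit of Zanella [15], without a rejection step.

The *smoothed walk* takes $v=SL$, where $L=(L_i)_i$. Building it requires $2n$ rounds in which neighbors exchange one scalar. In this case $\bar v=\bar L$, which [1] also assumes known.

### C. Convergence Analysis

**Theorem 1 (Last iterate on any walk).** *Under Assumptions 1 and 2, let $K_w\ge K(\pi_w)$ and $K_u\ge K(\pi_u)$, and set*

$$\gamma=\min\Big\{\frac1{1200K_w\bar L},\ \frac R{19\sigma\sqrt{K_uT}}\Big\}.$$

*For every $T\ge1$, Algorithm 1 satisfies*

$$\mathbb E f(w_T)-f(w^*)\le1201\,\frac{K_w\bar LR^2}T+39\,\sigma R\sqrt{\frac{K_u}T}. \tag{4}$$

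For $P_w$, inequality (2) allows $K_w=m$ and $K_u=m\bar L/\inf L$. This already improves (1) in the exponent and in the iterate being bounded. The upper estimate in (2) can be very loose, however, because a walk may reach a distribution quickly without being stationary for it. The smoothed walk exploits this.

**Theorem 2 (Rate of the smoothed walk).** *There is an absolute constant $C_0$ such that, whenever $SL\le v\le3SL$ entrywise, the walk $P_v$ has*

$$\max\{K(\pi_w),K(\pi_u)\}\le C_0\,n\ln^2N.$$

*Hence, on every connected graph and for all constants $L_i$, Algorithm 1 on this walk achieves*

$$\mathbb E f(w_T)-f(w^*)=O\left(\frac{\bar LR^2\ln^3N}{(1-\lambda_2)T}+\sigma R\sqrt{\frac{\ln^3N}{(1-\lambda_2)T}}\right) \tag{5}$$

*with an absolute implied constant.*

### D. Comparison to Other Algorithms

Fix $P$, $L$ and $\mathcal W=[-R/2,R/2]$. Consider all randomized methods that know these data and $\sigma$, and that observe the first $T$ nodes of the walk together with their entire loss functions. Let $\operatorname{err}(T,\sigma)$ be the least expected error such a method can guarantee over all starting nodes and all losses satisfying Assumption 1.

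For a nonempty set $A\subseteq V$, let $\tau_A\ge0$ be its hitting time, and put

$$h(A)=\max_x\mathbb E_x\tau_A,\qquad \mathcal H(\nu)=\max_A\nu(A)h(A).$$

**Theorem 3 (Lower bounds).** *Let $P$ satisfy Assumption 2.*

*(i) For every $T\le N\bar L/(4\sup L)$,*
$$\operatorname{err}(T,\sigma)\ge\max\Big\{\frac{\bar LR^2}{64T},\ \frac{\sigma R}{8\sqrt T}\Big\}.$$

*(ii) If $\operatorname{err}(T,\sigma)\le a\bar LR^2/T+\sigma R\sqrt{b/T}$ for all $T$ and $\sigma$, then $a\ge\mathcal H(\pi_w)/64$ and $b\ge\mathcal H(\pi_u)/64$.*

*(iii) If $P$ is lazy and reversible, then for an absolute constant $C$ and every positive distribution $\nu$,*
$$K(\nu)\le C\,\mathcal H(\nu)\ln\frac e{\min_i\nu(i)},\qquad K(\pi)\le C\,\mathcal H(\pi).$$

By (ii) and (iii), both coefficients in (4) are optimal up to a logarithm for every lazy reversible walk, among bounds valid at all horizons. For the lazy version of $P_w$, the first coefficient is optimal up to an absolute constant. By (i), on an expander the rate (5) is optimal up to logarithms among all walks and methods, at each horizon in the stated range.

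For a concrete comparison, take a regular expander with $L_1=N$ and $L_i=1$ otherwise. Both walks of [1] move as the simple random walk until they hit node 1. The simple random walk has mean return time $N$, so $h(\{1\})\ge N-1$. Since $\pi_w(1)\ge1/2$, every method on either walk has $a\ge(N-1)/128$. Plain SGD on the smoothed walk has $a=O(\ln^3N)$.

## IV. Differentially Private Random Walk SGD

Smoothing also averages out privacy noise. Suppose $L_i\le L_{\max}$ for a public constant $L_{\max}$. We use the one-bit mechanism of [16], [17]. Independently and only once, each node releases

$$Z_i\sim\operatorname{Bernoulli}\Big(\frac{1+(e^\epsilon-1)L_i/L_{\max}}{e^\epsilon+1}\Big),\qquad \mathcal R_i=L_{\max}\frac{(e^\epsilon+1)Z_i-1}{e^\epsilon-1}.$$

For $\zeta\in(0,1)$, set

$$\varrho=\max_i\|S(i,\cdot)\|_2,\qquad \omega=L_{\max}\,\varrho\coth(\epsilon/2)\sqrt{\tfrac12\ln(2N/\zeta)}.$$

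The private walk is (3) with $v_i=\max\{(S\mathcal R)_i+2\omega,\ \omega\}$. We use the step size of Theorem 1 with $K_w=K_u=C_0n\ln^2N$ and with $\bar v$ in place of $\bar L$.

**Theorem 4 (Private smoothed walk).** *The reports are $\epsilon$-LDP. With probability at least $1-\zeta$ over the reports, the conditional expected error of Algorithm 1 satisfies (5) with $\bar L+\omega$ in place of $\bar L$.*

The noise term of (5) keeps its order, whereas the private bound of [1] multiplies $\sigma^2$ by $L_{\max}/L_{\min}$.

On the three-dimensional torus, the standard estimates $Q^s(i,i)=O((s+1)^{-3/2}+1/N)$ and $1-\lambda_2\asymp N^{-2/3}$ give

$$\varrho^2\le\frac1{4n^2}\sum_{s<4n}(s+1)Q^s(i,i)=O(1/N).$$

Thus $\omega=O\big(L_{\max}\epsilon^{-1}\sqrt{\ln(N/\zeta)/N}\big)$ for $\epsilon\le1$, which vanishes as the network grows. On expanders there is much less averaging, and $\omega$ can be within logarithmic factors of $L_{\max}$.

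## V. Conclusion

The rate of random walk SGD is controlled by how quickly the walk can produce importance samples and uniform samples. Diffusing the Lipschitz constants makes both times small and also accommodates private reports. We have not removed the logarithms in Theorems 2 and 3, and we do not know whether the privacy cost $\omega$ is optimal.

## Appendix A: Proof of Theorem 1

Write $\Delta=f-f(w^*)$. On $\mathcal W$ we have $0\le\Delta\le\sigma R+\bar LR^2/2$. By (2), this proves the theorem when $T<m$. Assume from now on that $T\ge m$. Until the last step, assume also that $i_1\sim\pi$.

### 1. A weight on the nodes

Let $F_i=f_i/(N\pi(i))$, so that $f=\sum_i\pi(i)F_i$. Put $M=3K_w\bar L$ and

$$c(i)=\frac13\Big(\frac{\pi_w(i)}{K_w\pi(i)}+\frac{\pi_u(i)}{K_u\pi(i)}+\frac1m\Big).$$

Write $\pi(c)=\sum_i\pi(i)c(i)$. By Definition 1, for every $i$,

$$\sum_{s<m}(P^sc)(i)\le1,\qquad c(i)\le1,\qquad \pi(c)\le\frac1m\le3c(i). \tag{6}$$

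Both $\nabla F_i$ and $\nabla f$ are $Mc(i)$-Lipschitz. For $\nabla f$ this uses $K_w\ge m$.

Let $B_i(w)=f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle$. Smoothness and convexity give $\|\nabla f_i(w)\|\le\|\nabla f_i(w^*)\|+\sqrt{2L_iB_i(w)}$. By Cauchy–Schwarz,

$$\|\nabla f_i(w)\|^2\le\Big(\frac1{3K_u}+\frac{L_i}M\Big)\big(3K_u\|\nabla f_i(w^*)\|^2+2MB_i(w)\big).$$

The first factor is at most $N\pi(i)c(i)$. Optimality of $w^*$ gives $\frac1N\sum_iB_i\le\Delta$ on $\mathcal W$. Hence, for $w\in\mathcal W$,

$$\sum_i\pi(i)\frac{\|\nabla F_i(w)\|^2}{c(i)}\le e(w):=3K_u\sigma^2+2M\Delta(w). \tag{7}$$

Cauchy–Schwarz and (6) then give, for every $j$,

$$\|\nabla f(w)\|^2\le\pi(c)e(w)\le3c(j)e(w). \tag{8}$$

### 2. Decoupling

We use Nummelin's splitting [18]. Write $P^m=\frac12\mathbf 1\pi+\frac12P'$, where $P'$ is stochastic and $\pi P'=\pi$. Divide time into blocks $I_j=\{s_j,\dots,s_{j+1}-1\}$, with $s_j=jm+1$ for $j\ge0$. At time $s_{j+1}$, toss a coin $\xi_j$ with success probability

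$$\frac{\pi(i_{s_{j+1}})}{2P^m(i_{s_j},i_{s_{j+1}})}.$$

Let $\mathcal F_t$ be generated by the nodes and coins up to time $t$. The walk remains Markov in this filtration. Given $\mathcal F_{s_j}$, the coin $\xi_j$ is fair, and $i_{s_{j+1}}$ has law $\pi$ on success and $P'(i_{s_j},\cdot)$ on failure.

For $t\in I_k$, let $r(t)=s_j$, where $j<k$ is the last successful block. Set $r(t)=1$ if there is none. The process $r(t)$ is adapted and nondecreasing.

**Lemma 5.** *Suppose each $U_s$ is a function of $i_1,\dots,i_{s-1}$. Then $i_t$ is independent of $U_{r(t)}$, and the law of $U_{r(t)}$ is a mixture of the laws of $U_1,\dots,U_t$.*

*Proof.* Let $t\in I_k$ and $1\le j<k$. Since $P$ and $P'$ preserve $\pi$,

$$\Pr(r(t)=s_j,\ i_t=y\mid\mathcal F_{s_j})=2^{-(k-j)}\pi(y).$$

Subtracting these probabilities from $\Pr(i_t=y)=\pi(y)$ gives $\Pr(r(t)=1,i_t=y)=\Pr(r(t)=1)\pi(y)$. Now $U_{s_j}$ is $\mathcal F_{s_j}$-measurable and $U_1$ is constant. Summing over the values of $r(t)$ proves both claims. ∎

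Put $c_t=c(i_t)$. For a fixed $T'\le T$ and a scalar or vector process $a$, define

$$\|a\|_+^2=\mathbb E\sum_{t=1}^{T'}c_t\|a_t\|^2,\qquad \|a\|_-^2=\mathbb E\sum_{t=1}^{T'}\frac{\|a_t\|^2}{c_t}.$$

The next lemma replaces the usual worst-case bound on the motion during a mixing time. Its proof follows the pattern of the Hardy and Doob inequalities.

**Lemma 6.** *If $a_t\ge0$ is adapted and $Y_t=\sum_{s=r(t)}^{t-1}a_s$, then $\|Y\|_+\le7\|a\|_-$.*

*Proof.* Expanding the square and using the monotonicity of $r$,

$$Y_t^2\le\sum_{s<t}\mathbf 1\{r(t)\le s\}\,a_s(2Y_s+a_s).$$

Fix $s\in I_j$. For $t\in I_{j+k}$ with $k\ge1$, the event $r(t)\le s$ requires $\xi_{j+1},\dots,\xi_{j+k-1}$ to fail. This has conditional probability $2^{1-k}$ given $\mathcal F_s$, and it is decided by time $s_{j+k}$. Applying (6) to the rest of $I_j$ and to each later block gives

$$\mathbb E\Big[\sum_{t>s}\mathbf 1\{r(t)\le s\}c_t\Bigm|\mathcal F_s\Big]\le1+\sum_{k\ge1}2^{1-k}=3.$$

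By Cauchy–Schwarz and $c\le1$, it follows that $\|Y\|_+^2\le6\|Y\|_+\|a\|_-+3\|a\|_-^2$. All terms are finite, and $3+\sqrt{12}<7$. ∎

### 3. A potential

Let $\eta=\gamma/T$ and $g_t=\nabla F_{i_t}(w_t)$. Set $z_0=w^*$ and, for $1\le t\le T$,

$$d_t=\frac{w_t-z_{t-1}}{T-t+1},\qquad z_t=z_{t-1}+d_t.$$

Also set $d_{T+1}=d_T-\eta g_T$. Then $z_t\in\mathcal W$, $w_t-z_t=(T-t)d_t$ and $z_T=w_T$. The pair $(z_t,d_t)$ depends only on $i_1,\dots,i_{t-1}$.

The step size is $\eta(T-t)$ and the projection is nonexpansive, so

$$\|d_{t+1}\|\le\|d_t-\eta g_t\|,\qquad \|d_{t+1}-d_t\|\le\eta\|g_t\|. \tag{9}$$

Write $p_t=\nabla F_{i_t}(z_t)$, $q_t=g_t-p_t$ and $\varepsilon_t(w)=\nabla f(w)-\nabla F_{i_t}(w)$. Cocoercivity of $\nabla F_{i_t}$ gives

$$\langle q_t,d_t\rangle\ge\frac{\|q_t\|^2}{MTc_t}.$$

This also holds at $t=T$, where $q_T=0$.

Define $\Phi_t=\Delta(z_t)+\|d_{t+1}\|^2/(2\eta)$, so that $\Phi_0\le R^2/(2\gamma T)$. Convexity gives $\Delta(z_t)-\Delta(z_{t-1})\le\langle\nabla f(z_t),d_t\rangle$. Together with (9), this yields

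$$\Phi_t-\Phi_{t-1}\le\langle\varepsilon_t(z_t),d_t\rangle+\frac\eta2\|g_t\|^2-\frac{\|q_t\|^2}{MTc_t}. \tag{10}$$

### 4. Bounding the potential

Let $\Psi=\max_{0\le t\le T}\mathbb E\Phi_t$, and take $T'$ to be a maximizing index. Put

$$\theta=\gamma M\le\frac1{400},\qquad x^2=T(3K_u\sigma^2+2M\Psi),\qquad y=\|q\|_-.$$

For all $t$ we have $\mathbb E\Delta(z_t)\le\Psi$ and $\mathbb E\|d_t\|^2\le2\eta\Psi$. Write $z'_t=z_{r(t)}$ and $d'_t=d_{r(t)}$. Then

$$\|z-z'\|_+\overset{(a)}\le7\sqrt{6m\gamma\Psi},\qquad \|d-d'\|_+\overset{(b)}\le7\eta\|g\|_-,\qquad \|d'\|_+\overset{(c)}\le\sqrt{2\gamma\Psi/m}.$$

Here (a) is Lemma 6 with $a_s=\|d_{s+1}\|$ and $1/c\le3m$. Inequality (b) is Lemma 6 with (9), and (c) is Lemma 5 with $\pi(c)\le1/m$.

By Lemma 5 and (7), the process $\nabla F_{i_t}(z'_t)$ has $\|\cdot\|_-$ norm at most $x$. Moreover,

$$M^2\|z-z'\|_+^2\le294\,\theta mM\Psi\le147\,\theta x^2\le x^2.$$

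Since $\nabla F_{i_t}$ is $Mc_t$-Lipschitz, we obtain $\|p\|_-\le2x$. Using (8) for the second bound,

$$\|g\|_-\le2x+y,\qquad \|(\varepsilon_t(z_t))_t\|_-\le(2+\sqrt3)x\le4x.$$

Lemma 5 gives $\mathbb E\langle\varepsilon_t(z'_t),d'_t\rangle=0$. Therefore

$$\begin{aligned}
\mathbb E\sum_{t\le T'}\langle\varepsilon_t(z_t),d_t\rangle
&=\mathbb E\sum_{t\le T'}\Big[\langle\varepsilon_t(z_t),d_t-d'_t\rangle+\langle\varepsilon_t(z_t)-\varepsilon_t(z'_t),d'_t\rangle\Big]\\
&\le4x\|d-d'\|_++2M\|z-z'\|_+\|d'\|_+\\
&\le28\eta x(2x+y)+49\theta\Psi.
\end{aligned}$$

Sum (10) up to $T'$, and use $c\le1$ and $30xy\le x^2+225y^2$:

$$\begin{aligned}
\Psi&\le\Phi_0+49\theta\Psi+\eta\big(58x^2+30xy+\tfrac12y^2-y^2/\theta\big)\\
&\le\Phi_0+49\theta\Psi+59\eta x^2\\
&=\Phi_0+177\gamma K_u\sigma^2+167\theta\Psi.
\end{aligned}$$

Since $167\theta<1/2$ and $z_T=w_T$,

$$\mathbb E\Delta(w_T)\le\frac{R^2}{\gamma T}+354\gamma K_u\sigma^2\le1200\frac{K_w\bar LR^2}T+38\sigma R\sqrt{\frac{K_u}T}.$$

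### 5. An arbitrary starting node

After the idle moves, the law of $i_1$ is a mixture of $\pi$ and another distribution, the latter with weight $2^{-\lfloor T/m\rfloor}\le m/T$. This adds at most $(m/T)(\sigma R+\bar LR^2/2)$ to the error. Since $m\le\min\{T,K_w,K_u\}$, inequality (4) follows. ∎

## Appendix B: Sampling Times and Hitting Times

Define

$$H(\nu)=\max_{x,y}\,(\mathbb E_x\tau_y-\mathbb E_\nu\tau_y).$$

By [14], this equals the access time described in Section II.

**Lemma 7.** *Let $P$ be reversible and satisfy Assumption 2, and let $\nu$ be a positive distribution.*

*(a) $K(\nu)\le m+2H(\nu)$ and $H(\pi)\le2H(\nu)$.*

*(b) If $\alpha,\beta\ge0$ and $h(A)\le\alpha+\beta/\nu(A)$ for all nonempty $A$, then $H(\nu)\le\alpha+\beta\ln(e/\min_i\nu(i))$.*

*Proof.* (a) The kernel $G(x,y)=\sum_{s\ge0}(P^s(x,y)/\pi(y)-1)$ is symmetric and positive semidefinite. It has $\pi$-mean zero in each variable and satisfies $\mathbb E_x\tau_y=G(y,y)-G(x,y)$ [19].

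Put $\psi(y)=\sum_x\nu(x)G(x,y)$. Then $\psi(y)-G(x,y)\le H(\nu)$ for all $x,y$. Averaging over $x\sim\pi$ gives $\psi\le H(\nu)$. Averaging over $y\sim\nu$ and using $\nu(\psi)\ge0$ gives $-\psi\le H(\nu)$. Hence $H(\pi)=\max(-G)\le2H(\nu)$, and

$$\sum_{s<m}P^s(\nu/\pi)=m+\psi-P^m\psi\le m+2H(\nu).$$

(b) Fix $x,y$. List the nodes as $y_1=y,y_2,\dots,y_N$ in increasing order of $\mathbb E_{y_j}\tau_y$, and let $A_j=\{y_1,\dots,y_j\}$. The strong Markov property gives $\mathbb E_x\tau_y-\mathbb E_{y_j}\tau_y\le h(A_j)$. Multiply by $\nu(y_j)$, sum over $j$, and use $\sum_j\nu(y_j)/\nu(A_j)\le1+\ln(1/\nu(y_1))$. ∎

## Appendix C: Proof of Theorem 2

For a vector $p\ge0$ and a function $\phi$ on $V$, put

$$\mathcal D_p(\phi)=\frac14\sum_{i,j}Q(i,j)(p_i+p_j)(\phi_i-\phi_j)^2.$$

This is linear and nondecreasing in $p$. Let $\mathcal E(\phi)=\langle\phi,(I-P_v)\phi\rangle_\pi$ be the Dirichlet form of $P_v$, and write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

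The choice of $n$ gives $|NQ^s(i,j)-1|\le1/2$ for $s\ge n$. Thus $S\pi_w\ge\pi_u/4$. With $\nu'=\frac12(I+Q)S\pi_w$, the hypothesis on $v$ implies

$$\mathcal E=\frac{\mathcal D_v}{2N\bar v}\ge\frac{\mathcal D_{S\pi_w}}6,\qquad \frac1{12N}\le\frac{\nu'}3\le\pi\le3\nu'. \tag{11}$$

### 1. An entropy bound

We control the change of $\phi$ under diffusion by the growth of entropy, an idea used for harmonic functions in [20]. For a distribution $p$, let $\operatorname{Ent}(p)=-\sum_ip_i\ln p_i$ and

$$J(p)=\sum_{i,j}Q(i,j)\frac{(p_i-p_j)^2}{p_i+p_j},$$

with $0/0=0$. The concave function $\varphi(a)=-a\ln a$ satisfies

$$\varphi\Big(\frac{a+b}2\Big)-\frac{\varphi(a)+\varphi(b)}2\ge\frac{(a-b)^2}{4(a+b)},$$

because $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$. Also $(Qp)_i=\sum_jP_u(i,j)(p_i+p_j)/2$. Jensen's inequality and the symmetry of $P_u$ therefore give

$$J(p)\le2\big(\operatorname{Ent}(Qp)-\operatorname{Ent}(p)\big).$$

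Let $p^s=Q^s(x,\cdot)$. Telescoping shows that $\sum_sJ(p^s)\le2\ln N$. Moreover,

$$\phi(x)-Q^n\phi(x)=\sum_{s<n}\frac12\sum_{i,j}Q(i,j)(p^s_i-p^s_j)(\phi_i-\phi_j).$$

Cauchy–Schwarz now yields

$$(\phi(x)-Q^n\phi(x))^2\le2\ln N\sum_{s<n}\mathcal D_{p^s}(\phi). \tag{12}$$

### 2. Poincaré inequalities

Let $\nu$ be any convex combination of $\pi_u$ and the distributions $Q^j\pi_w$, $j\ge0$. We claim that

$$\sum_{s<n}Q^s\nu\le8nS\pi_w.$$

For $\nu=\pi_u$, this follows from $\pi_u\le4S\pi_w$. For $\nu=Q^j\pi_w$, the terms with $j+s<2n$ sum to at most $2nS\pi_w$. Each remaining term is at most $\frac32\pi_u\le6S\pi_w$. The claim follows by linearity.

Averaging (12) over $x\sim\nu$ and using (11),

$$\|\phi-Q^n\phi\|_\nu^2\le96\,n\ln N\,\mathcal E(\phi)=:\rho^2.$$

Add a constant to $\phi$ so that $\pi_u(\phi)=0$. Then $|Q^n\phi|\le\frac12\|\phi\|_{\pi_u}$ pointwise. Taking $\nu=\pi_u$ gives $\|\phi\|_{\pi_u}\le2\rho$. It follows that $\|\phi\|_\nu\le2\rho$ for every $\nu$ above. Applying this to $\nu'$ and using (11) gives $\|\phi\|_\pi\le\sqrt{12}\,\rho$.

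Now fix $\nu=(\pi_w+\pi_u)/2$ and $\Theta=36\cdot96\,n\ln N$. Since $2+\sqrt{12}<6$, every $\phi$ satisfies

$$\|\phi-\pi(\phi)\|_\pi^2\le\Theta\,\mathcal E(\phi),\qquad \|\phi-\pi(\phi)\|_\nu^2\le\Theta\,\mathcal E(\phi). \tag{13}$$

### 3. Sampling times

By (13), the lazy walk $P_v$ has spectral gap at least $1/\Theta$. Hence $|P_v^s(i,j)/\pi(j)-1|\le12Ne^{-s/\Theta}$, and $m\le\lceil\Theta\ln(24N)\rceil$.

Take $\phi(x)=\mathbb E_x\tau_A$. It vanishes on $A$ and satisfies $(I-P_v)\phi=1$ elsewhere, so $\mathcal E(\phi)=\pi(\phi)$. The second inequality in (13) gives $\nu(A)\pi(\phi)^2\le\Theta\pi(\phi)$, that is, $\mathbb E_\pi\tau_A\le\Theta/\nu(A)$.

The definition of $m$ gives $h(A)\le m+\frac12\mathbb E_\pi\tau_A+\frac12h(A)$. Thus $h(A)\le2m+\Theta/\nu(A)$. Since $\nu\ge1/(2N)$, Lemma 7 yields

$$\max\{K(\pi_w),K(\pi_u)\}\le2K(\nu)\le10m+4\Theta\ln(2eN)=O(n\ln^2N).$$

Theorem 1 then gives (5). ∎

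## Appendix D: Proof of Theorem 3

Call a nonempty set $A$ *avoidable at $T$* if, from some starting node, the first $T$ nodes miss $A$ with probability at least $1/2$. For such a set, put $f_i=0$ outside $A$ and draw a uniform sign $\chi$. On $A$, use one of the two families

$$f_i(w)=\frac{L_i}2\Big(w-\frac{\chi R}2\Big)^2\qquad\text{or}\qquad f_i(w)=\frac{\chi\sigma w}{\sqrt{\pi_u(A)}}.$$

Both satisfy Assumption 1, the first even with $\sigma=0$. When the walk misses $A$, the output is independent of $\chi$. Its mean error is then at least $\bar L\pi_w(A)R^2/8$ in the first family, and $\sigma R\sqrt{\pi_u(A)}/2$ in the second. Therefore

$$\operatorname{err}(T,\sigma)\ge\max\Big\{\frac{\bar LR^2\pi_w(A)}{16},\ \frac{\sigma R\sqrt{\pi_u(A)}}4\Big\}. \tag{14}$$

**(i)** Let $\nu$ be $\pi_w$ or $\pi_u$. The bound on $T$ gives $\max_i\nu(i)\le1/(4T)$. Order the nodes by increasing $\pi(i)/\nu(i)$, and let $A$ be the shortest initial segment with $\nu(A)\ge1/(4T)$. Then $\pi(A)\le\nu(A)\le1/(2T)$. A union bound for the stationary walk shows that $A$ is avoidable at $T$. Apply (14) for each choice of $\nu$.

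**(ii)** Since $h(V)=0$, consider a nonempty $A\ne V$. Let $T\ge1$ be the largest horizon at which $A$ is avoidable. From any start, $T+1$ consecutive nodes meet $A$ with probability greater than $1/2$. Hence $h(A)\le2(T+1)\le4T$. Compare (14) with the assumed bound, first at $\sigma=0$ and then as $\sigma\to\infty$. This gives $a\ge\pi_w(A)h(A)/64$ and $b\ge\pi_u(A)h(A)/64$.

**(iii)** Let $t_{\rm mix}$ be the total variation mixing time at distance $1/4$. We use three published facts about irreducible lazy reversible chains, with an absolute constant $C'$:

- $m\le4t_{\rm mix}$, by the comparison of separation and total variation [21].
- $t_{\rm mix}\le C'H(\pi)$. This is Aldous's comparison of mixing times with optimal stopping rules [21], [22], combined with the formula of [14].
- $t_{\rm mix}\le C'\max\{h(A):\pi(A)\ge1/4\}$ [22], [23].

The first and third facts give $K(\pi)=m\le16C'\mathcal H(\pi)$. The first two, with Lemma 7(a), give $K(\nu)\le(8C'+2)H(\nu)$. Lemma 7(b) with $\alpha=0$ and $\beta=\mathcal H(\nu)$ completes the proof. ∎

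## Appendix E: Proof of Theorem 4

Whatever the value of $L_i$, each value of $Z_i$ has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$. This proves $\epsilon$-LDP.

The variables $\mathcal R_i$ are independent, have means $L_i$, and lie in an interval of length $L_{\max}\coth(\epsilon/2)$. By Hoeffding's inequality and a union bound, $\|S\mathcal R-SL\|_\infty\le\omega$ with probability at least $1-\zeta$.

On this event, the vector $L'=L+\omega\mathbf 1$ satisfies $SL'\le v\le3SL'$. Its entries are valid gradient-Lipschitz constants, so Theorem 2 applies to $L'$. Also $\bar L+\omega\le\bar v\le3(\bar L+\omega)$. The chosen step size is thus the one in Theorem 1 for the constants $L'$, with

$$K_u=C_0n\ln^2N,\qquad K_w=\frac{\bar v}{\bar L+\omega}\,K_u\in[K_u,3K_u].$$

Theorem 1 gives (5) with $\bar L+\omega$ in place of $\bar L$. ∎
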